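\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gm}{\tilde{\bm\theta}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\rms}[1]{\lVert #1\rVert_{L^2}}

\begin{document}
\title{A Short Convergence Proof for Hybrid Federated Learning with Horizontal and Vertical Data Partitioning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In e-health, a patient's record is divided between a wearable device and a hospital, and patients are divided among hospitals. Yu, Shen, Wang, Zhang, and Zhao designed the Hybrid Stochastic Gradient Descent (HSGD) algorithm for such data and stated a convergence bound for nonconvex losses. Their analysis uses six lemmas and several pages of expansions. In this paper, we prove the bound in about one page, under the same assumptions and for the same learning rates. Specifically, we measure the largest stochastic gradients of a global round by one number $B$ and show that $B\le S+B/4$, where $S$ depends only on the model at the start of the round and the noise level. This inequality controls stale information, mini-batch reuse, and local aggregation together, and one application of smoothness finishes the proof. The argument gives smaller constants and also applies to non-iid data.
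\end{abstract}

\section{Introduction}
\IEEEPARstart{E}{-health} systems learn from data that no single party holds. A wearable device records some features of one patient, the patient's hospital records the others, and different hospitals serve different patients. Training therefore needs both Horizontal Federated Learning (HFL), which averages models trained on different samples, and Vertical Federated Learning (VFL), which exchanges intermediate results computed from different features. The HSGD algorithm of Yu et al.~\cite{Yu2024} combines the two. It aggregates globally every $P$ iterations, and it aggregates locally and exchanges intermediate results every $Q$ iterations. Their main result~\cite[Theorem~1]{Yu2024} bounds the average squared gradient of the global model.

A proof of this bound faces three difficulties. First, each party evaluates its gradient at a mixture of current and stale parameters. Second, a mini-batch is kept for $Q$ iterations, so the stochastic gradients are biased after its first use. Third, a global round contains $P/Q$ mini-batches, separated by local aggregations. All three would be easy to handle if the gradients were bounded, since no copy of the model could then move far within a round. However, no such bound is assumed.

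In this paper, we observe that the bound need not be assumed. We define it as the largest gradient size that occurs in the round, run the easy argument, and find that the result bounds this size in turn. The contributions are the following.
\begin{itemize}
\item We prove \cite[Theorem~1]{Yu2024} in full from a single lemma, using no result of~\cite{Yu2024}. There is no recurrence to solve, no decomposition into local intervals, and no separate treatment of hospitals and devices.
\item We obtain the constants $8/3$ and $8$ in place of $4$ and $12$, and the term that depends on $Q$ disappears.
\item We show that the same proof covers non-iid data, which the analysis in~\cite{Yu2024} leaves out, and that its noise term is tight up to a constant when $P=Q$.
\end{itemize}

Section~\ref{sec:related} discusses earlier analyses. Sections~\ref{sec:model} and~\ref{sec:alg} recall the problem and the algorithm. Section~\ref{sec:conv} states the theorem, Section~\ref{sec:ext} gives two complements, and Section~\ref{sec:concl} concludes. The whole proof of the theorem is in Appendix~\ref{app}.

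\section{Related Works}\label{sec:related}
We group earlier analyses by data partitioning and indicate what we take from each.

\textbf{HFL and incremental methods.} Stich~\cite{Stich2019} bounded the drift of local models by the number of steps times the learning rate times an assumed bound on the stochastic gradients. Our drift estimate is this one, with the bound derived instead of assumed. Many analyses avoid bounded gradients, for flat~\cite{Karimireddy2020,Wang2026} and hierarchical~\cite{Wang2022} aggregation. Two further ideas that we use come from incremental methods. Bertsekas and Tsitsiklis~\cite{Bertsekas2000} viewed a whole cycle of updates as one gradient step with an error. Mishchenko et al.~\cite{Mishchenko2020}, among others, bounded a sum of squared drifts by known terms plus a small multiple of itself. \textit{These results do not cover HSGD, where a mini-batch is reused and each block is updated from its own stale view.}

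\textbf{VFL with local updates.} Castiglia et al.~\cite{Castiglia2022,CastigliaFlex} handled mini-batch reuse by comparing each gradient with the gradient of the same mini-batch at the moment it was drawn; see~\cite[Lemma~1]{CastigliaFlex}. We also hold the mini-batch fixed in our comparison, but we move the model back to the last global aggregation, which may precede the draw. \textit{In those works, a round has one mini-batch and there is no horizontal averaging.}

\textbf{Hybrid methods.} Das et al.~\cite{Das2022} analyzed a two-tier combination of HFL and VFL. For the three-tier HSGD bound, the only earlier argument we know is that of Yu et al.~\cite{Yu2024}, which follows the VFL comparison above. Their Lemmas~3 and~4 solve a geometric recurrence to compare a gradient with the first gradient of its local interval. In the arXiv version, the proof of the theorem then applies these lemmas to the difference from the first gradient of the global round. \textit{When $P>Q$, these two gradients can use different mini-batches, and the lemmas do not justify that step} (see Section~\ref{sec:tight}).

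Overall, our tools are standard. The simplification comes from applying them to the largest unsquared $L^2$ norm of the updates. A bound on this quantity controls a copy of the model regardless of how stale it is, how often it was averaged, or which mini-batches produced it.

\section{Hybrid Federated Learning}\label{sec:model}
\subsection{E-health System Model}
We use the model of~\cite{Yu2024}. There are $M$ hospital-patient groups. Group $m$ has one hospital and $K_m$ patients, and $K=\sum_mK_m$. For patient $n$ of group $m$, the hospital stores the features $\mathbf X_1^{(m,n)}$, the patient's device stores the features $\mathbf X_2^{(m,n)}$, and both know the label $y^{(m,n)}$.

\subsection{Problem Formulation}
A parameter $\bm\theta=(\bm\theta_0,\bm\theta_1,\bm\theta_2)$ has three blocks: the combined model, the hospital side model, and the device side model. Given a loss $f$, embeddings $h_1,h_2$, and a regularizer $r(\cdot)$, the goal is to minimize $F=\sum_m\frac{K_m}{K}F_m$, where
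\[
F_m(\bm\theta)=\frac1{K_m}\sum_{n=1}^{K_m}
f\Big(\bm\theta_0,h_1(\bm\theta_1;\mathbf X_1^{(m,n)}),h_2(\bm\theta_2;\mathbf X_2^{(m,n)});y^{(m,n)}\Big)+\sum_{i=1}^2r(\bm\theta_i).
\]
The particular form of $F_m$ plays no role in the proof. We write $\nabla_{(i)}$ for the gradient with respect to block $i$ and $\nm{\cdot}$ for the Euclidean norm.

\section{Hybrid Stochastic Gradient Descent Algorithm}\label{sec:alg}
We restate \cite[Algorithm~1]{Yu2024} in a notation that treats the three blocks alike. Its inputs are a learning rate $\eta>0$, an initial model $\gm^0$, and positive integers $P,Q$ such that $Q$ divides $P$.

At any time, $A_m=\alpha K_m$ devices of group $m$ are active, where $\alpha$ is the participation rate. They occupy, in random order, the \emph{positions} $j=(m,n)$ with $1\le n\le A_m$. Devices are reselected only when all devices of the group hold the same model, so we may attach the models to the positions. Let $\bm\theta_{i,j}$ be the copy of block $i$ at position $j$. For $i=0,1$, this is the hospital's copy, which is common to all positions of the group. The global model is
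\begin{equation}\label{eq:avg}
\gm_i=\sum_jw_j\bm\theta_{i,j},\qquad w_{(m,n)}=\frac{K_m}{KA_m},\qquad \sum_jw_j=1.
\end{equation}
All copies start from $\gm^0$. Iteration $t=0,1,\ldots$ has three phases, and a superscript $t$ on a model denotes its value after the first two.

\textbf{Global aggregation.} If $P$ divides $t$, every copy $\bm\theta_{i,j}$ is replaced by $\gm_i$. This begins a \emph{round} of $P$ iterations.

\textbf{Local aggregation and exchange.} If $Q$ divides $t$, the device copies in each group are replaced by their average. Each group then draws new active devices and the corresponding mini-batch, independently of the past, and exchanges intermediate results.

\textbf{Gradient step.} Let $\tau=Q\lfloor t/Q\rfloor$ be the time of the last exchange, which lies in the current round. Each party uses its own current blocks and the other party's blocks from time $\tau$. Thus the hospital and the device evaluate their gradients at the respective \emph{views}
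\begin{equation}\label{eq:views}
\bm\phi^t_{0,j}=\bm\phi^t_{1,j}=(\bm\theta^t_{0,j},\bm\theta^t_{1,j},\bm\theta^\tau_{2,j}),\qquad
\bm\phi^t_{2,j}=(\bm\theta^\tau_{0,j},\bm\theta^\tau_{1,j},\bm\theta^t_{2,j}).
\end{equation}
Here $\bm\theta^\tau_{2,j}$ is the group's aggregated device model. Let $\bm g^t_{i,j}(\cdot)$ be the stochastic partial derivative for block $i$ at position $j$, computed on the data drawn at time $\tau$ and regarded as a function of the model. For $i=0,1$, it is common to the group. The update is
\[
\bm\theta_{i,j}\leftarrow\bm\theta^t_{i,j}-\eta\,\bm g^t_{i,j}(\bm\phi^t_{i,j}),\qquad i=0,1,2.
\]

Neither aggregation changes the average~\eqref{eq:avg}. Hence, for every $t$,
\begin{equation}\label{eq:global}
\gm^{t+1}_i=\gm^t_i-\eta\sum_jw_j\,\bm g^t_{i,j}(\bm\phi^t_{i,j}).
\end{equation}

\section{Convergence Analysis}\label{sec:conv}
The hypotheses are those of~\cite{Yu2024}.

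\begin{assumption}\label{as:lip}
Each $\nabla F_m$ is $\rho$-Lipschitz. For every mini-batch, $\bm g^t_{i,j}(\cdot)$ is $\rho_i$-Lipschitz, where $\rho_i\le\rho$.
\end{assumption}

\begin{assumption}\label{as:noise}
For all $i,j,t$ and every fixed $\bm\theta$,
\[
\E\,\bm g^t_{i,j}(\bm\theta)=\nabla_{(i)}F(\bm\theta),\qquad
\E\nm{\bm g^t_{i,j}(\bm\theta)-\nabla_{(i)}F(\bm\theta)}^2\le\delta^2.
\]
\end{assumption}

We use Assumption~\ref{as:noise} only through its average over the positions:
\begin{equation}\label{eq:weak}
\sum_jw_j\,\E\,\bm g^t_{i,j}(\bm\theta)=\nabla_{(i)}F(\bm\theta),\qquad
\sum_jw_j\,\E\nm{\bm g^t_{i,j}(\bm\theta)-\nabla_{(i)}F(\bm\theta)}^2\le\delta^2.
\end{equation}

\begin{theorem}\label{thm}
Suppose that Assumption~\ref{as:lip} holds, together with Assumption~\ref{as:noise} or merely~\eqref{eq:weak}. Let $\eta\le\frac1{8P\rho}$ and $T=RP$. Then HSGD satisfies
\begin{align}
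\E\left[\frac1R\sum_{r=0}^{R-1}\nm{\nabla F(\gm^{rP})}^2\right]
&\le\frac{8\big(F(\gm^0)-\E[F(\gm^T)]\big)}{3\eta T}+8P\rho\eta\delta^2\label{eq:new}\\
&\le\frac{4\big(F(\gm^0)-\E[F(\gm^T)]\big)}{\eta T}+12P\rho\eta\delta^2+96Q^2\rho^2\eta^2\delta^2.\label{eq:old}
\end{align}
\end{theorem}

The bound~\eqref{eq:old} is exactly \cite[Theorem~1]{Yu2024}, and~\eqref{eq:new} improves its constants. If $F$ is bounded below and $P$ is fixed, both are $O(1/\sqrt T)$ for $\eta=\Theta(1/\sqrt T)$. Appendix~\ref{app} gives the proof.

\section{Non-iid Data and Tightness of the Bound}\label{sec:ext}
The two propositions below are not needed for Theorem~\ref{thm}. They show how far its proof reaches.

\subsection{Convergence with Non-iid Data}
Assumption~\ref{as:noise} makes every group unbiased for the global gradient. Condition~\eqref{eq:weak} allows the groups to differ.

\begin{proposition}
Let Assumption~\ref{as:lip} hold. Suppose that, for all $\bm\theta$, $i$, $t$, and $j=(m,n)$,
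\begin{gather*}
\E\,\bm g^t_{i,j}(\bm\theta)=\nabla_{(i)}F_m(\bm\theta),\qquad
\E\nm{\bm g^t_{i,j}(\bm\theta)-\nabla_{(i)}F_m(\bm\theta)}^2\le\sigma^2,\\
\sum_{m=1}^M\frac{K_m}K\nm{\nabla_{(i)}F_m(\bm\theta)-\nabla_{(i)}F(\bm\theta)}^2\le\kappa^2.
\end{gather*}
Then Theorem~\ref{thm} applies with $\delta^2=\sigma^2+\kappa^2$.
\end{proposition}

\begin{proof}
The weights of group $m$ sum to $K_m/K$, which gives the first part of~\eqref{eq:weak}. The mean squared error at position $(m,n)$ is the variance plus the squared bias, so it is at most $\sigma^2+\nm{\nabla_{(i)}F_m(\bm\theta)-\nabla_{(i)}F(\bm\theta)}^2$. Averaging gives the second part.
\end{proof}

\subsection{Tightness for Equal Aggregation Intervals}\label{sec:tight}
Yu et al.\ recommend setting $P=Q$. In that case, the noise term in~\eqref{eq:new} is within a factor of $8$ of the best possible.

\begin{proposition}
For $P=Q$ and $\eta\le\frac1{8P\rho}$, there is an instance satisfying Assumptions~\ref{as:lip}--\ref{as:noise} on which, as $R\to\infty$, the right side of~\eqref{eq:new} tends to $8P\rho\eta\delta^2$ and the left side tends to a limit of at least $P\rho\eta\delta^2$.
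\end{proposition}

\begin{proof}
Take one group with two patients, labeled $y=\pm1$, one of whom is selected uniformly at each draw. Use scalar blocks, $\gm^0=\bm0$, and the sample loss $\sum_{i=0}^2(\frac\rho2\theta_i^2+\delta y\theta_i)$. Then $F=\frac\rho2\nm{\bm\theta}^2$ and both assumptions hold. Put $a=P\rho\eta$ and $q=(1-\rho\eta)^P\le e^{-a}\le\frac1{1+a}$. A round maps each coordinate $z$ of $\nabla F$ to $qz-(1-q)\delta y$, with $y$ independent of $z$. Therefore
\[
\E\nm{\nabla F(\gm^{rP})}^2\longrightarrow3\delta^2\,\frac{1-q}{1+q}\ge\frac{3a\delta^2}{2+a}\ge a\delta^2.
\]
Since $F=\nm{\nabla F}^2/(2\rho)$, the value $\E[F(\gm^T)]$ stays bounded, and the first term on the right of~\eqref{eq:new} tends to zero.
\end{proof}

The same instance illustrates the step mentioned in Section~\ref{sec:related}. For $P=2$ and $Q=1$, let $y^0,y^1$ be the first two labels drawn. The first two gradients of a block differ by $\delta(y^1-(1+\rho\eta)y^0)$. The mean square of this difference is at least $2\delta^2$, so it is not $O(\eta^2)$. Our proof only compares gradients computed on the same mini-batch.

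\section{Conclusion}\label{sec:concl}
We have proved the convergence bound for HSGD from one linear inequality for the largest gradient size in a round. The proof treats all ratios $P/Q$ at once, lowers the constants, and extends to non-iid data. It does not exploit independence between groups or between the mini-batches of a round, so a finer analysis may reduce the noise term when $M$ or $P/Q$ is large.

\appendices
\section{}\label{app}
\subsection{Proof of the Lemma}
Fix a round and number its iterations $t=0,\ldots,P-1$. Condition on everything before the round, so that the global model $\bm x$ at its start is fixed. Write the global model at its end as $\bm x^+=\bm x-P\eta\,\bm d$, and put
\[
a=P\rho\eta\le\tfrac18,\qquad \bm v=\nabla F(\bm x),\qquad S=\sqrt{\nm{\bm v}^2+3\delta^2}.
\]

\begin{lemma}\label{lem}
$\E\nm{\bm d}^2\le(\frac43S)^2$ and $\nm{\E\bm d-\bm v}\le\frac43aS$.
\end{lemma}

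\begin{proof}
Choose one position at random, taking $j$ with probability $w_j$ independently of the algorithm, and drop $j$ from the notation. Expectations now include this choice, and $\rms{Z}=(\E\nm Z^2)^{1/2}$. By~\eqref{eq:global}, block $\bm d_i$ is the average of $\bm g_i^t(\bm\phi_i^t)$ over $t$ and over the position. All mini-batches of the round are drawn after $\bm x$ is determined, so~\eqref{eq:weak} gives
\begin{equation}\label{eq:frozen}
\E\,\bm g_i^t(\bm x)=\bm v_i,\qquad \rms{\bm g_i^t(\bm x)}\le S_i:=\sqrt{\nm{\bm v_i}^2+\delta^2}.
\end{equation}
Define
\[
B_i=\max_{0\le t<P}\rms{\bm g_i^t(\bm\phi_i^t)},\qquad B=\sqrt{B_0^2+B_1^2+B_2^2}.
\]
These are finite by induction on $t$, since $\rms{\bm g_i^t(\bm\phi_i^t)}\le S_i+\rho\rms{\bm\phi_i^t-\bm x}$.

The distance $\rms{\bm\theta_i^t-\bm x_i}$ starts at zero. A gradient step increases it by at most $\eta B_i$. A local aggregation averages equally weighted copies, so by Jensen's inequality it does not increase it. Hence $\rms{\bm\theta_i^t-\bm x_i}\le t\eta B_i$. By~\eqref{eq:views}, each block of a view is a copy from a time in $[0,t]$, so $\rms{\bm\phi_i^t-\bm x}\le t\eta B$. Assumption~\ref{as:lip} now gives
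\begin{equation}\label{eq:key}
\rms{\bm g_i^t(\bm\phi_i^t)-\bm g_i^t(\bm x)}\le t\rho\eta B.
\end{equation}
Since $t\rho\eta\le\frac18$, \eqref{eq:frozen} and~\eqref{eq:key} yield $B_i\le S_i+B/8$. By the triangle inequality in $\mathbb R^3$,
\[
B\le S+\tfrac{\sqrt3}8B\le S+\tfrac14B,\qquad\text{so}\qquad B\le\tfrac43S.
\]

As $\bm d_i$ is an average, $\rms{\bm d_i}\le B_i$, and thus $\E\nm{\bm d}^2\le B^2$. Likewise, \eqref{eq:frozen} and~\eqref{eq:key} give
\[
\nm{\E\bm d_i-\bm v_i}
=\bigg\lVert\frac1P\sum_{t=0}^{P-1}\E\big[\bm g_i^t(\bm\phi_i^t)-\bm g_i^t(\bm x)\big]\bigg\rVert
\le\frac1P\sum_{t=0}^{P-1}t\rho\eta B\le\frac{aB}2,
\]
and thus $\nm{\E\bm d-\bm v}\le\frac{\sqrt3}2aB\le aB$. Both claims follow from $B\le\frac43S$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm}}
\begin{proof}
The gradient $\nabla F$ is an average of $\rho$-Lipschitz maps, so it is $\rho$-Lipschitz. Hence $F(\bm x+\bm u)\le F(\bm x)+\langle\bm v,\bm u\rangle+\frac\rho2\nm{\bm u}^2$ for all $\bm u$~\cite[Lemma~1.2.3]{Nesterov2004}. Taking $\bm u=-P\eta\,\bm d$, we get
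\begin{align*}
\frac{\E[F(\bm x^+)]-F(\bm x)}{P\eta}
&\le-\langle\bm v,\E\bm d\rangle+\tfrac a2\,\E\nm{\bm d}^2\\
&\overset{(a)}\le-\nm{\bm v}^2+\tfrac43aS\nm{\bm v}+\tfrac89aS^2\\
&\overset{(b)}\le-\tfrac12\nm{\bm v}^2+\tfrac89(1+a)\,aS^2\\
&\overset{(c)}\le-\tfrac38\nm{\bm v}^2+3a\delta^2.
\end{align*}
Here $(a)$ is Lemma~\ref{lem}, $(b)$ uses $\frac43aS\nm{\bm v}\le\frac12\nm{\bm v}^2+\frac89a^2S^2$, and $(c)$ uses $\frac89(1+a)\le1$ and $aS^2\le\frac18\nm{\bm v}^2+3a\delta^2$.

Now take total expectations. They are finite: $\nabla F$ grows at most linearly, so Lemma~\ref{lem} shows inductively that each $\gm^{rP}$ is square integrable, and $F$ grows at most quadratically. Averaging over the $R$ rounds, the left side telescopes to $(\E[F(\gm^T)]-F(\gm^0))/(\eta T)$, and rearranging gives~\eqref{eq:new}.

In particular, the right side of~\eqref{eq:new} is nonnegative. Multiplying it by $\frac32$ and adding $96Q^2\rho^2\eta^2\delta^2$ can only increase it, which gives~\eqref{eq:old}.
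\end{proof}

\end{document}
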